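\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Nearly sharp bounds for\\ dynamic random coefficient models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the mean coefficient in linear panel models with predetermined regressors and individual-specific coefficients. The bounds lie inside those of Lee (2026) for every choice of his instruments. For each regressor distribution and each panel length $T$, they give the exact largest length of the sharp identified set compatible with given conditional outcome variances. At every distribution in a smooth class that allows noisy feedback from outcomes, they are sharp up to a polynomial factor in $T$. This determines the exact exponential rate at which the sharp set shrinks, and shows that the rate depends only on the distribution of the regressors. In the heterogeneous AR(1) model with continuous data, the identified set is the whole real line at $T=2$. The new bounds are finite at $T=3$, where the existing closed-form bounds are infinite.
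\end{abstract}

\section{Introduction}

Individuals differ in how their outcomes respond to a regressor, and the regressor often reacts to earlier outcomes. A simple model with both features is
\[
Y_{it}=\gamma_i+\beta_iX_{it}+\veps_{it},\qquad t=1,\dots,T,
\]
where $\veps_{it}$ has mean zero given the coefficients and the regressors up to time $t$, but may affect later regressors. Without this feedback, averaging individual least squares estimates recovers $\E(\beta_i)$ under suitable rank and moment conditions \citep{chamberlain1992,arellano2012,graham2012}. With feedback, point identification can fail \citep{chamberlain2022}; see \citet{bonhomme2025} for a survey. It can be restored by further restrictions, such as stationarity \citep{pesaran2024} or independent exogenous covariates \citep{tang2026}.

\citet{lee2026} showed that the data remain informative without such restrictions. His Theorem 1 gives finite closed-form bounds on the mean coefficient, and his Proposition 2 refines them with instruments. These are outer bounds, and they require the inverse of the individual design matrix to be integrable. The sharp set is the value range of an infinite-dimensional linear program, as in Lee's Theorem 3 or the general framework of \citet{botosaru2026}. Those characterizations do not say how long the sharp set is, or how much a tractable bound loses. I address both questions in three steps.

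First, I derive a family of closed-form intervals whose intersection is contained in Lee's intervals. It cannot be shortened uniformly: for each distribution of the regressors and each choice of conditional outcome variances, there is an outcome distribution at which it equals the sharp set and has the largest possible length.

Second, I pass from this worst case to the distribution that actually generates the data. Let $\rho_T$ be the mean distance from the target direction to the best combination of regressors whose weights use no future information. With $d$ coefficients, and under smoothness and nondegeneracy conditions,
\[
cT^{-(d+3)}\rho_T\ \le\ \text{length of the sharp set}\ \le\ \text{length of the new bounds}\ \le\ C\rho_T .
\]
Since $\rho_T$ is exponentially small, this determines the exponent exactly. For example, with two coefficients and i.i.d.\ rotation-invariant regressors, the sharp set has length $(2/\pi)^T$ up to a polynomial factor. When coefficients, regressors and errors are independent, Lee's Theorem 1 gives a length of order at least $T^{-1/2}$, and no choice of instruments brings his refinement below order $2^{-T/2}$.

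Third, I find how many periods are needed for the data to be informative in the heterogeneous AR(1) model. Two periods give no information about $\E(\beta_i)$, and three give finite bounds.

Several ingredients come from earlier work. Orthogonality between the error and the explained part of the outcome is Lee's key restriction. I use it conditionally and period by period, in the form of the inequality of \citet{buzano1974}. \citet{kramkov2022} study a related one-period covariance problem. Non-anticipating weights that reduce bias appear in \citet{deshpande2018}, and the geometric decay of residuals under successive projections is familiar from the randomized Kaczmarz method \citep{strohmer2009}. The contribution here is to match such upper bounds with observationally equivalent models. The construction borrows the line-segment argument used to prove Poincar\'e inequalities on convex sets.

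Section \ref{sec.model} sets out the model. Section \ref{sec.mean} presents the bounds and their sharpness. Section \ref{sec.ar} treats the AR(1) model, and Section \ref{sec.conclusion} concludes. The proofs are in Appendix \ref{sec.proofs}.

\section{Model and motivating examples}\label{sec.model}

I omit the individual index. Let $R_t=(Z_t',X_t')'\in\R^d$ collect strictly exogenous regressors $Z_t$ and predetermined regressors $X_t$. Let $H_t=(Z_1,\dots,Z_T,X_1,\dots,X_t)$ for $t\geq1$, let $H_0$ be trivial, and write $H=H_T$. The model is
\begin{equation}\label{eq.model}
Y_t=R_t'B+\veps_t,\qquad \E(\veps_t\mid B,H_t)=0,\qquad t=1,\dots,T.
\end{equation}
Stack the outcomes in $Y\in\R^T$ and the rows $R_t'$ in the $T\times d$ matrix $R$. The data are $W=(Y,H)$, and the parameter is $\mu_e=\E(e'B)$ for a given $e\ne0$.

A \emph{structure} is a joint law of $(B,W)$ that has the observed marginal for $W$, makes $e'B$ and each $R_t'B$ integrable, and satisfies (\ref{eq.model}). The sharp identified set $\mc I$ is the set of values of $\E(e'B)$ over all structures. The restriction in (\ref{eq.model}) says that
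\begin{equation}\label{eq.test}
\E\big[\varphi(B,H_t)(Y_t-R_t'B)\big]=0\quad\text{for all $t$ and all bounded measurable }\varphi.
\end{equation}
This is linear in the joint law, so $\mc I$ is an interval. Its length is denoted by $|\mc I|$. I write $\E_t$, $\var_t$, $\cov_t$ and $\sd_t$ for moments conditional on $H_t$, and $\|V\|_t=(\E_tV^2)^{1/2}$. The norm $\|\cdot\|$ is Euclidean.

\begin{example}[Noisy feedback]\label{ex.feedback}
A firm adjusts an input in response to its last output. Let $R_t=(1,X_t)'$ and $X_{t+1}=\arctan(Y_t+\eta_t)$. The variables $\veps_t$ and $\eta_t$ are standard logistic, mutually independent, and independent of $(B,X_1)$. The initial input $X_1$ is uniform on $[-1,1]$. Given $X_1$, the coefficient $B$ has a density on a rectangle whose logarithm is Lipschitz, uniformly in $X_1$.
\end{example}

\begin{example}[Earnings dynamics]\label{ex.ar}
Let $Y_t=\gamma+\beta Y_{t-1}+\veps_t$, so that $R_t=(1,Y_{t-1})'$ and $H_t=(Y_0,\dots,Y_{t-1})$. Average persistence corresponds to $e=(0,1)'$.
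\end{example}

\section{Identification of the mean parameters}\label{sec.mean}

The first subsection gives the bounds and their exact worst-case property. The second compares them with the sharp set at a given distribution. The third computes the rate for i.i.d.\ regressors.

\subsection{Partial identification}

\begin{assumption}\label{ass.model}
At least one structure exists, and $\E\|Y\|^2<\infty$.
\end{assumption}

Call a weight vector $a=a(W)\in\R^T$ \emph{admissible} if, almost surely, $R'a=e$ and each $\|a_t\|_t$ is finite, and if
$\sum_t\E(\|a_t\|_t\|Y_t\|_t)<\infty$.
The least squares weights $R(R'R)^{-1}e$ are admissible under Lee's condition $\E[e'(R'R)^{-1}e]<\infty$. Other weights may be admissible when that condition fails. Define
\[
M(a)=\E(a'Y)-\frac12\sum_{t=1}^T\E\cov_t(a_t,Y_t),\qquad
\Delta(a)=\sum_{t=1}^T\E\big[\sd_t(a_t)\sd_t(Y_t)\big],
\]
and, with $a$ ranging over admissible weights,
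\[
L^*=\sup_a\big\{M(a)-\tfrac12\Delta(a)\big\},\qquad U^*=\inf_a\big\{M(a)+\tfrac12\Delta(a)\big\}.
\]

For comparison, let $S_t$ be $H_t$-measurable instruments. The proof of Proposition 2 of \citet{lee2026} shows that his closed-form upper bound equals
\begin{equation}\label{eq.lee}
U_S=\inf_{\tau>0,\ \nu_1,\dots,\nu_T}\E\max_{b\in\R^d}\Big\{e'b+\sum_{t=1}^T(\tau R_t'b+\nu_t'S_t)(Y_t-R_t'b)\Big\}.
\end{equation}
His lower bound $L_S$ is minus the upper bound for $-e$. His Theorem 1 is the case $S_t=R_t$ with $\nu_1=\dots=\nu_T$.

\begin{theorem}\label{thm.bounds}
\begin{itemize}
\item[(a)] Under Assumption \ref{ass.model}, $\mc I\subseteq[L^*,U^*]$.
\item[(b)] Suppose also that $R'R$ is invertible almost surely, $\E[e'(R'R)^{-1}e]<\infty$, and $R_t$ and $S_t$ are square integrable. Then $[L^*,U^*]$ is contained in the intervals of Lee's Theorem 1 and Proposition 2.
\item[(c)] Fix a law of $H$ and square integrable, $H_t$-measurable $\sigma_t\ge0$. Let $\mc A$ be the set of $a=a(H)$ with $R'a=e$, $\|a_t\|_t<\infty$ and $\sum_t\E(\sigma_t\|a_t\|_t)<\infty$. Suppose that $\mc A$ is nonempty, and put
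\[
\Lambda=\inf_{a\in\mc A}\sum_{t=1}^T\E[\sigma_t\sd_t(a_t)].
\]
Over all laws of $Y$ given $H$ that satisfy Assumption \ref{ass.model} and $\sd_t(Y_t)=\sigma_t$ for every $t$, the maximum of $|\mc I|$ is exactly $\Lambda$. It is attained by a law for which $\mc I=[L^*,U^*]=[-\Lambda/2,\Lambda/2]$.
\end{itemize}
\end{theorem}

The intuition for (a) is as follows. Since $R'a=e$, the target is $\sum_t\E(a_tR_t'B)$. The part of $a_t$ that is known at time $t$ causes no difficulty, because against it $R_t'B$ can be replaced by $Y_t$. The remaining part contributes $\cov_t(a_t,R_t'B)$. Now $R_t'B$ is a conditional expectation of $Y_t$. After centering, it therefore lies on the sphere that has $Y_t-\E_tY_t$ as a diameter, and this confines the covariance to an interval.

The optimal $a$ need not be found for the bounds to be valid, since every admissible $a$ gives a closed-form interval. The proof of (a) also allows $e$ to be a function of $W$. Taking $e\,\mathbf 1\{\det(R'R)\ge d_0\}$ bounds the average coefficient among individuals whose regressors move enough, even when others do not move at all. Part (c) varies $Y$ while holding $H$ fixed, so it concerns regressors that are not constrained to equal lagged outcomes.

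\subsection{Sharpness at a given distribution}

A worst-case result leaves open whether the sharp set is much shorter at the distribution one actually faces. To settle this, define
\[
\rho_t=\inf_w\ \E\Big\|e-\sum_{s=1}^tw_sR_s\Big\|,
\]
where each $w_s$ is a bounded, $H_s$-measurable scalar. This number depends only on $e$ and the law of the regressors. Fix a constant $K\ge1$.

\begin{assumption}\label{ass.reg}
$d\ge2$, $\|R_t\|\le K$, and almost surely $\pp(|v'R_t|\le s\mid H_{t-1})\le Ks$ for all $t$, all unit vectors $v$ and all $s>0$.
\end{assumption}

\begin{assumption}\label{ass.smooth}
In some structure, $B$ lies in a compact convex set $\mc B$ with nonempty interior, and the following hold for all $t$.
\begin{itemize}
\item[(i)] $\E(\veps_t^2\mid B,H_t)\le K$.
\item[(ii)] Given $W$, $B$ has a density with $\pi(b\mid W)\le \exp(KT\|b-\tilde b\|)\,\pi(\tilde b\mid W)$ for all $b,\tilde b\in\mc B$.
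\item[(iii)] The density $p_t(b)=\E_t\pi(b\mid W)$ of $B$ given $H_t$ satisfies $Kp_t(z)\ge\min\{p_t(b),p_t(\tilde b)\}$ whenever $z$ lies on the segment from $b$ to $\tilde b$.
\item[(iv)] With $Y_{-t}=(Y_j)_{j\ne t}$ and $\xi_t=Y_t-\E(Y_t\mid B,H,Y_{-t})$, one has $\E(|\xi_t|\mid B,H)\ge1/K$.
\end{itemize}
\end{assumption}

Assumption \ref{ass.reg} holds, for a suitable $K$, if $R_t$ consists of an intercept and bounded regressors with a bounded density given $H_{t-1}$. In Assumption \ref{ass.smooth}, condition (ii) limits the information about $B$ in each period, and (iii) rules out deep valleys in the density of $B$ given the regressors. Condition (iv) says that each outcome contains noise that the other variables do not reveal. It excludes lagged outcomes as regressors.

Example \ref{ex.feedback} satisfies both assumptions with $K$ independent of $T$. Let $f$ be the logistic density and $\pi_0$ the density of $B$ given $X_1$. Then
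\[
\pi(b\mid W)\propto\pi_0(b)\prod_{t\le T}f(Y_t-R_t'b),\qquad
p_t(b)\propto\pi_0(b)\prod_{s<t}(f*f)(\tan X_{s+1}-R_s'b).
\]
Condition (i) is immediate. Condition (ii) holds because $\log f$ is Lipschitz, and (iii) because $f*f$ is log-concave and $\pi_0$ is bounded above and below. Given $(B,H,Y_{-t})$, the log-density of $Y_t$ is $2$-Lipschitz. That density is therefore at most $1$, which gives (iv). Finally, the density $(f*f)(\tan x-R_t'B)/\cos^2x$ of $X_{t+1}$ given $(B,H_t)$ is uniformly bounded.

\begin{theorem}\label{thm.sharp}
Suppose that Assumptions \ref{ass.model}--\ref{ass.smooth} hold and $T\ge d+2$. There are constants $c,C>0$, depending only on $K$, $d$ and $\mc B$, such that
\[
c\,T^{-(d+3)}\rho_T\ \le\ |\mc I|\ \le\ U^*-L^*\ \le\ C\rho_T .
\]
The first inequality remains true if all structures are required to have $B\in\mc B$.
\end{theorem}

The proof also shows that $\kappa^T\|e\|\le\rho_T\le(1-\kappa)^{T/2}\|e\|$ with $\kappa=1/(8K^4)$. In particular, $\mu_e$ is not point-identified at any of these distributions. Moreover, $\log|\mc I|$ and $\log(U^*-L^*)$ are both of exact order $-T$, and both equal $\log\rho_T+O(\log T)$. The bounds use only the conditional orthogonality of $\veps_t$ to $1$ and $R_t'B$. All the other restrictions in (\ref{eq.test}), together with knowledge of $\mc B$, can improve on them by at most a polynomial factor.

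The idea behind the lower bound is as follows. By duality there is a bounded $h=h(H)$ with $\E_t(R_t'h)=0$ and $\E(e'h)=\rho_T$. Shifting $B$ in the direction $h$ moves the mean and preserves $\E_t\veps_t=0$. It does not preserve (\ref{eq.model}), because the shifted coefficient carries information about future regressors. The proof repairs this by exchanging outcome noise between individuals with nearby coefficients. These exchanges alter neither the law of the data nor the mean of $B$.

\subsection{Illustration with i.i.d.\ regressors}

Suppose now that $R_t$ is independent of $H_{t-1}$ and has a fixed law $F$. For a norm $N$ on $\R^d$, define
$\mc TN(r)=\E\min_{w\in\R}N(r-wR_1)$.

\begin{proposition}\label{prop.iid}
Under Assumption \ref{ass.reg}, there is a number $\lambda$, depending only on $F$, such that $c\lambda^T\|e\|\le\rho_T\le C\lambda^T\|e\|$ for constants $c,C>0$ and all $T$ and $e$. For every norm $N$,
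\begin{equation}\label{eq.cw}
\min_{r\ne0}\frac{\mc TN(r)}{N(r)}\le\lambda\le\max_{r\ne0}\frac{\mc TN(r)}{N(r)} .
\end{equation}
Moreover $1-1/d\le\lambda\le\sqrt{1-1/d}$, and the second inequality is strict if $R_1/\|R_1\|$ has a density on the sphere. If $F$ is rotation invariant, then
\[
\lambda=\frac{\Gamma(d/2)^2}{\Gamma((d-1)/2)\,\Gamma((d+1)/2)},
\]
which is $2/\pi$ for $d=2$ and $\pi/4$ for $d=3$.
\end{proposition}

If Assumption \ref{ass.smooth} also holds with fixed $K$ and $\mc B$, then Theorem \ref{thm.sharp} gives $|\mc I|^{1/T}\to\lambda$. The limit is the same for every coefficient. The next result shows that Lee's bounds do not reach this rate when $R_1/\|R_1\|$ has a density.

\begin{proposition}\label{prop.lee}
In the setting of Proposition \ref{prop.iid}, let Assumption \ref{ass.model} hold and $T\ge d+2$. Suppose that $B$, $H$ and $(\veps_1,\dots,\veps_T)$ are mutually independent, and that $B$ has a fixed nondegenerate law with finite variance. There is $c>0$ such that the interval of Lee's Theorem 1 has length at least $cT^{-1/2}$, and
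$U_S-L_S\ge c(1-1/d)^{T/2}$
for all square integrable instruments to which his Proposition 2 applies.
\end{proposition}

\section{Application to the autoregressive model}\label{sec.ar}

Consider $\E(\beta)$ in Example \ref{ex.ar}, with no restriction on the support of $(\gamma,\beta)$.

\begin{assumption}\label{ass.ar}
\begin{itemize}
\item[(i)] In some structure, $(\gamma,\beta,Y_0,\dots,Y_T)$ has a density that is bounded away from zero near a point with $y_0=\dots=y_T=\gamma+\beta y_0$.
\item[(ii)] $\E Y_0^2<\infty$. For every $t\geq1$, the density of $Y_t$ given $H_t$ is at most $K$, and $\|Y_t\|_t\le K(1+\sum_{j<t}|Y_j|)$.
\end{itemize}
\end{assumption}

For instance, these conditions hold if $Y_0$ and the errors are independent Gaussian variables, independent of coefficients that have a continuous density with compact support.

\begin{theorem}\label{thm.ar}
Suppose that Assumptions \ref{ass.model} and \ref{ass.ar} hold.
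\begin{itemize}
\item[(a)] If $T=2$, then $\mc I=\R$.
\item[(b)] If $T\ge3$, then $L^*$ and $U^*$ are finite, and $0<|\mc I|\le U^*-L^*$.
\end{itemize}
\end{theorem}

Proposition 1 of \citet{lee2026} states that $\E(\beta)$ is not point-identified at $T=2$. Part (a) shows that, under Assumption \ref{ass.ar}, no value can be excluded. At $T=3$,
\[
e'(R'R)^{-1}e=\Big(\sum_{t=0}^2(Y_t-\bar Y)^2\Big)^{-1},\qquad \bar Y=\frac{Y_0+Y_1+Y_2}{3}.
\]
This is the inverse squared distance from $(Y_0,Y_1,Y_2)$ to the diagonal of $\R^3$, so its expectation is infinite under Assumption \ref{ass.ar}(i). Lee's closed-form bounds are then infinite, whereas those of Theorem \ref{thm.bounds} are finite as soon as the sharp set is bounded.

\section{Conclusion}\label{sec.conclusion}

This paper gives bounds on the mean of random coefficients under feedback that tighten those of \citet{lee2026}. They are exact in the worst case for each regressor law, and sharp up to a polynomial factor at every distribution in a smooth class. In the AR(1) model they are finite at the smallest possible number of periods. I do not claim that the power $d+3$ is optimal. I have also not proved near-sharpness when the regressors include lagged outcomes, since Assumption \ref{ass.smooth}(iv) then fails. That case, and inference with estimated weights, remain open.

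\appendix
\section{Proofs}\label{sec.proofs}

The constants $c$ and $C$ may change from line to line. The proof of Theorem \ref{thm.bounds} uses the following duality result.

\begin{lemma}\label{lem.dual}
Let $\mc G$ be $\sigma(W)$ or $\sigma(H)$, and let $L^2$ be the space of square integrable, $\mc G$-measurable vectors in $\R^T$. Let $z\in L^2$, and let $\sigma_t\ge0$ be square integrable and $H_t$-measurable. Define
\begin{align*}
\mc C&=\{z+u:\ u\in L^2,\ \E_tu_t=0\text{ and }\|u_t\|_t\le\sigma_t\text{ for all }t\},\\
\mc N&=\{m\in L^2:\ m\text{ lies in the column space of }R\text{ a.s.}\}.
\end{align*}
Suppose that $\mc C\cap\mc N\neq\emptyset$. Let $a$ be $\mc G$-measurable, with $\|a_t\|_t<\infty$ and $\E[\|a_t\|_t(\|z_t\|_t+\sigma_t)]<\infty$ for all $t$. Then
\[
\max_{m\in\mc C\cap\mc N}\E(a'm)=\inf_{n\in L^2,\ R'n=0}\Big\{\E[(a+n)'z]+\sum_t\E[\sigma_t\sd_t(a_t+n_t)]\Big\}.
\]
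\end{lemma}

\begin{proof}
The set $\mc C$ is convex, closed and bounded, hence weakly compact. Put $a^k=a\mathbf 1\{\|a\|\le k\}$. By the conditional Cauchy--Schwarz inequality and dominated convergence,
\[
\sup_{m\in\mc C}|\E[(a-a^k)'m]|\le\sum_t\E\big[\|a_t-a^k_t\|_t(\|z_t\|_t+\sigma_t)\big]\to0 .
\]
So $m\mapsto\E(a'm)$ is weakly continuous on $\mc C$. The subspace $\mc N$ is closed, and $\mc N^\perp=\{n\in L^2:R'n=0\}$.

The minimax theorem of \citet{sion1958} allows maximum and infimum to be exchanged for a function that is affine and continuous in each argument on a product of convex sets, when the maximum is over a compact set. Hence
\[
\max_{m\in\mc C}\inf_{n\in\mc N^\perp}\E[(a+n)'m]=\inf_{n\in\mc N^\perp}\max_{m\in\mc C}\E[(a+n)'m].
\]
On the left, the infimum is $\E(a'm)$ for $m\in\mc N$ and $-\infty$ otherwise. On the right, with $\tilde a=a+n$, the maximum is attained at $u_t=\sigma_t(\tilde a_t-\E_t\tilde a_t)/\sd_t(\tilde a_t)$, where $0/0=0$. This gives the formula.
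\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm.bounds}.}
(a) Take a structure and an admissible $a$. Put $m_t=R_t'B=\E(Y_t\mid B,H_t)$. Then $\|m_t\|_t\le\|Y_t\|_t$, so $a_tm_t$ is integrable, and $e'B=\sum_ta_tm_t$. Also $\E_tm_t=\E_tY_t$ and $\cov_t(m_t,Y_t)=\var_t(m_t)$. It follows that
\begin{equation}\label{eq.sphere}
\sd_t(m_t-Y_t/2)=\sd_t(Y_t)/2
\end{equation}
and
\[
\E_t(a_tm_t)=\E_t(a_tY_t)-\tfrac12\cov_t(a_t,Y_t)+\cov_t(a_t,m_t-Y_t/2).
\]
By (\ref{eq.sphere}), the last term is at most $\sd_t(a_t)\sd_t(Y_t)/2$ in absolute value. Taking expectations and summing gives $|\E(e'B)-M(a)|\le\Delta(a)/2$.

(b) Apply Lemma \ref{lem.dual} with $\mc G=\sigma(W)$, $z_t=(Y_t+\E_tY_t)/2$, $\sigma_t=\sd_t(Y_t)/2$ and $a=R(R'R)^{-1}e\in L^2$. By (\ref{eq.sphere}) and Jensen's inequality, $\E(RB\mid W)\in\mc C\cap\mc N$ for every structure. Each $a+n$ in the lemma is admissible, and the expression in braces is $M(a+n)+\Delta(a+n)/2$. So there is $m\in\mc C\cap\mc N$ with $\E(a'm)\ge U^*$.

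Write $m=Rb^*$, so that $a'm=e'b^*$. Membership in $\mc C$ gives $\E_t(Y_t-m_t)=0$ and
\[
\E_t[m_t(Y_t-m_t)]=\var_t(Y_t)/4-\var_t(m_t-Y_t/2)\ge0 .
\]
Evaluating the inner expression in (\ref{eq.lee}) at $b=b^*$ shows that, for all $\tau>0$ and $\nu$, the expectation in (\ref{eq.lee}) is at least $\E(e'b^*)\ge U^*$. This covers both of Lee's upper bounds. Replacing $e$ by $-e$ gives the lower bounds.

(c) Take two structures for the same law of $W$, and let $m$ and $\tilde m$ be the corresponding values of $\E(RB\mid W)$. Then $\E_t(m_t-\tilde m_t)=0$. Also $\|m_t-\tilde m_t\|_t\le\sigma_t$, by (\ref{eq.sphere}), Jensen's inequality and the triangle inequality. For $a\in\mc A$, the two means differ by $\E[a'(m-\tilde m)]\le\sum_t\E[\sigma_t\sd_t(a_t)]$. Thus $|\mc I|\le\Lambda$.

For attainment, apply Lemma \ref{lem.dual} with $\mc G=\sigma(H)$, $z=0$ and some $a\in\mc A$. It gives $u=Rh$ with $h=h(H)$, $\E_tu_t=0$, $\|u_t\|_t\le\sigma_t$ and $\E(e'h)=\E(a'u)\ge\Lambda$. Let $\zeta_1,\zeta_2$ be independent symmetric signs, independent of $H$, and set
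\[
Y_t=\zeta_1u_t+\zeta_2(\sigma_t^2-\E_tu_t^2)^{1/2},\qquad B^+=h\mathbf 1\{\zeta_1=1\},\qquad B^-=-h\mathbf 1\{\zeta_1=-1\}.
\]
Then $\E_tY_t=0$ and $\sd_t(Y_t)=\sigma_t$. For bounded $\varphi$, the term in $\zeta_2$ averages to zero, and
\[
\E[\varphi(B^\pm,H_t)(Y_t-R_t'B^\pm)]=\mp\tfrac12\E[\varphi(0,H_t)u_t]=0 .
\]
So $B^+$ and $B^-$ both define structures, with means $\pm\E(e'h)/2$. Hence $\mc I\supseteq[-\Lambda/2,\Lambda/2]$. Every $a\in\mc A$ is admissible for this $Y$, so $U^*-L^*\le\Lambda$. Part (a) now gives the stated equalities. $\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{thm.sharp}.}
The middle inequality is Theorem \ref{thm.bounds}(a). Steps 1 and 2 prove the upper bound, and Steps 3--6 prove the lower bound.

\emph{Step 1: comparing $\rho_t$ and $\rho_{t-1}$.} By truncation and dominated convergence, $\rho_t$ is unchanged if only $w_sR_s$, rather than $w_s$, is required to be bounded. Let $\Pi_t=I_d-R_tR_t'/\|R_t\|^2$. Assumption \ref{ass.reg} with $s=1/(2K)$ gives $\E_{t-1}[(v'R_t)^2/\|R_t\|^2]\ge\kappa=1/(8K^4)$ for unit $v$. Applying this to $v$ and to a unit vector orthogonal to $v$ yields
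\[
\kappa I_d\preceq\E_{t-1}\Pi_t\preceq(1-\kappa)I_d.
\]
For $H_{t-1}$-measurable $r$, one has $\min_w\|r-wR_t\|=\|\Pi_tr\|$, and
\begin{equation}\label{eq.onestep}
\kappa\|r\|\le\|(\E_{t-1}\Pi_t)r\|\le\E_{t-1}\|\Pi_tr\|\le\big(r'(\E_{t-1}\Pi_t)r\big)^{1/2}\le\sqrt{1-\kappa}\,\|r\|.
\end{equation}
Therefore $\kappa\rho_{t-1}\le\rho_t\le\sqrt{1-\kappa}\,\rho_{t-1}$, with $\rho_0=\|e\|$.

\emph{Step 2: the upper bound.} Let $n=T-d-2$ and $Q=\sum_{t>n}R_tR_t'$, and let $\omega^2$ be the smallest eigenvalue of $Q$, with $\omega\geq0$. For $s\le1$, take an $s$-net of the unit sphere with at most $Cs^{-(d-1)}$ points. If $\omega\le s$, some point $v$ of the net has $|v'R_t|\le(1+K)s$ in each of the last $d+2$ periods. By successive conditioning, $\pp(\omega\le s\mid H_n)\le Cs^3$. Hence $\E_n\omega^{-2}\le C$.

Take bounded $H_t$-measurable $w_t$ for $t\le n$, and put $r=e-\sum_{t\le n}w_tR_t$. Define $a_t=w_t$ for $t\le n$ and $a_t=R_t'Q^{-1}r$ for $t>n$. Then $R'a=e$ and $\sum_{t>n}a_t^2\le\|r\|^2\omega^{-2}$, so $a$ is square integrable and admissible. For $t\le n$, $\sd_t(a_t)=0$. For $t>n$,
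\[
\E\sd_t(a_t)\le\E\big[(\E_na_t^2)^{1/2}\big]\le C\,\E\|r\|.
\]
Since $R_t$ and $B$ are bounded, Assumption \ref{ass.smooth}(i) gives $\|Y_t\|_t\le C$. Thus $U^*-L^*\le\Delta(a)\le C\,\E\|r\|$. Taking the infimum over $w$ and using Step 1 gives $U^*-L^*\le C\rho_n\le C\kappa^{-(d+2)}\rho_T$.

\emph{Step 3: moving the mean.} The number $\rho_T$ is the $L^1$ distance from $e$ to the subspace of vectors $\sum_tw_tR_t$. By the Hahn--Banach theorem, there is $h=h(H)$ with
\[
\|h\|\le1,\qquad \E_t(R_t'h)=0\ \text{ for all }t,\qquad \E(e'h)=\rho_T .
\]
Let $D$ be the diameter of $\mc B$, and let $\mc B$ contain the ball with center $b_0$ and radius $r_0$. For $z\in\mc B$, let $\pi^z(\cdot\mid W)$ be the density of $(1-1/T)B+z/T$ given $W$. This map sends $\mc B$ into itself and moves points by at most $D/T$. Assumption \ref{ass.smooth}(ii) therefore gives $\pi^z\le2^d\exp(KD)\pi$. Put $g_0=\pi^{b_0+r_0h}-\pi^{b_0}$. Then
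\begin{equation}\label{eq.g0}
|g_0|\le C\pi,\qquad\int g_0\,db=0,\qquad\int b\,g_0\,db=r_0h/T .
\end{equation}
The amount by which $g_0$ violates the restriction of period $t$ is the $H_t$-measurable function
\[
u_t(b)=\E_t[g_0(b,W)(Y_t-R_t'b)].
\]
By (\ref{eq.g0}) and Assumption \ref{ass.smooth}(i),
\begin{equation}\label{eq.u}
|u_t(b)|\le Cp_t(b)\,\E(|\veps_t|\mid B=b,H_t)\le Cp_t(b),\qquad \int u_t\,db=-\frac{r_0}T\E_t(R_t'h)=0 .
\end{equation}

\emph{Step 4: the correction for period $t$.} Define
\[
\psi_t(B,W)=\frac{\sgn\xi_t-\E(\sgn\xi_t\mid B,H,Y_{-t})}{\E(|\xi_t|\mid B,H)},\qquad
k_t(b,W)=\frac{\pi(b\mid W)\psi_t(b,W)}{p_t(b)} .
\]
Then $|\psi_t|\le2K$ and $\E(\psi_t\mid B,H,Y_{-t})=0$. It follows that $\E(\psi_t\mid B,H)=0$ and $\E(\psi_tY_j\mid B,H)=\mathbf 1\{j=t\}$. So, for almost every $b$ and every $z$,
\begin{equation}\label{eq.k}
\E[k_t(b,W)\mid H]=0,\qquad \E[k_t(b,W)(Y_j-R_j'z)\mid H]=\mathbf 1\{j=t\}\frac{p_T(b)}{p_t(b)} .
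\end{equation}
For $b,\tilde b\in\mc B$ and $l=0,\dots,T$, write $z_l=\tilde b+(l/T)(b-\tilde b)$. Define a signed measure $G_t(\cdot\mid W)$ on $\mc B$ by
\begin{equation}\label{eq.G}
\int\phi\,dG_t=\sum_{l=0}^{T-1}\iint[\phi(z_{l+1})-\phi(z_l)]\,k_t(z_l,W)\,u_t(b)\,p_t(\tilde b)\,db\,d\tilde b .
\end{equation}
Its total mass is zero.

\emph{Step 5: the size of the correction.} The density $p_t$ inherits the inequality in Assumption \ref{ass.smooth}(ii). Integrate $p_t$ over the copy of $\mc B$ shrunk by the factor $1/T$ towards a maximizer of $p_t$. This gives
\[
\mathrm{vol}(\mc B)\max p_t\le \exp(KD)\,T^d.
\]
Let $q_l$ be the density of $z_l$ when $b$ and $\tilde b$ are independent with density $p_t$. By Assumption \ref{ass.smooth}(iii), $p_t(b)p_t(\tilde b)\le K(\max p_t)\,p_t(z_l)$. Change variables from $b$ to $z_l$ if $l\ge T/2$, and from $\tilde b$ to $z_l$ otherwise. The Jacobian factor is at most $2^d$. Integrating the other variable over $\mc B$ gives
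\[
q_l(z)\le2^dK\,\mathrm{vol}(\mc B)(\max p_t)\,p_t(z)\le CT^dp_t(z).
\]
Since $\|z_{l+1}-z_l\|\le D/T$, one also has $|k_t(z_l,W)|\le C\pi(z\mid W)/p_t(z)$ for both $z=z_l$ and $z=z_{l+1}$. Together with (\ref{eq.u}), this shows that each of the $2T$ terms in (\ref{eq.G}), even after taking absolute values inside the integrals, has a density at most $CT^d\pi$. Hence $G_t$ has a density $g_t$ with $|g_t|\le CT^{d+1}\pi$. The same bound justifies the use of Fubini's theorem below.

\emph{Step 6: the new structures.} Let $\varphi$ be bounded, and take $\phi(z)=\varphi(z,H_j)(Y_j-R_j'z)$ in (\ref{eq.G}). Condition on $H$ and apply (\ref{eq.k}). If $j\ne t$, the result is zero. If $j=t$, condition further on $H_t$ and use $\E_tp_T(b)=p_t(b)$. The sum then telescopes, and
\begin{align*}
\E\int\varphi(b,H_t)(Y_t-R_t'b)\,g_t\,db
&=\E\iint[\varphi(b,H_t)-\varphi(\tilde b,H_t)]\,u_t(b)p_t(\tilde b)\,db\,d\tilde b\\
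&=\E\int\varphi(b,H_t)u_t(b)\,db,
\end{align*}
where the last equality uses (\ref{eq.u}). Likewise, the first identity in (\ref{eq.k}) gives $\E\int b\,g_t\,db=0$.

It follows that $g=g_0-\sum_{t=1}^Tg_t$ satisfies
\[
\int g\,db=0,\qquad\E\int\varphi(b,H_j)(Y_j-R_j'b)\,g\,db=0\ \text{ for all }j,\varphi,\qquad \E\int e'b\,g\,db=\frac{r_0\rho_T}T,
\]
and $|g|\le C_1T^{d+2}\pi$ for a constant $C_1$. Therefore $\pi\pm g/(C_1T^{d+2})$ are conditional densities of $B$ given $W$, supported in $\mc B$, that satisfy (\ref{eq.test}). Their means differ by $2r_0\rho_T/(C_1T^{d+3})$. $\square$

\bigskip\noindent\textbf{Proof of Proposition \ref{prop.iid}.}
Let $N_0=\|\cdot\|$, $N_n=\mc TN_{n-1}$ and $\theta=\sqrt{1-\kappa}$. The operator $\mc T$ is monotone and positively homogeneous, and it maps norms to seminorms. By (\ref{eq.onestep}), $\kappa N_0\le N_1\le\theta N_0$. Hence every $N_n$ is a norm, and $N_{n+1}\le\theta N_n$.

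For $r_t=e-\sum_{s\le t}w_sR_s$, one has $\E_{t-1}N_{T-t}(r_t)\ge N_{T-t+1}(r_{t-1})$. Equality holds when $w_t$ is the smallest minimizer of $w\mapsto N_{T-t}(r_{t-1}-wR_t)$, and with these choices each $w_tR_t$ is bounded. Thus $\rho_T=N_T(e)$.

Let $x_n$ and $y_n$ be the minimum and maximum of $N_n$ on the unit sphere, attained at $r$ and $v$. A supporting functional of $N_n$ at $v$ has Euclidean norm at most $y_n$ and takes the value $y_n$ at $v$. It therefore equals $y_nv$, and $N_n(z)\ge y_n|v'z|$ for all $z$.

Put $\delta=(x_n/y_n)^{1/2}$. A minimizer $w$ of $N_n(r-wR_1)$ satisfies $|w|N_n(R_1)\le2x_n$. On the event $|v'R_1|>\delta$, it follows that $|w|\le2\delta$ and $N_n(r-wR_1)\ge x_n(1-2K\delta)$. This event has probability at least $1-K\delta$. Hence
\[
\theta x_n\ge N_{n+1}(r)\ge x_n(1-3K\delta),
\]
so $\delta\ge(1-\theta)/(3K)$. That is, $y_n\le Cx_n$ for all $n$.

Monotonicity gives $x_{n+l}\ge x_nx_l$ and $y_{n+l}\le y_ny_l$. By Fekete's lemma, $x_n^{1/n}$ and $y_n^{1/n}$ converge to a common limit $\lambda$, and $x_n\le\lambda^n\le y_n$. This proves the first claim. Iterating $\mc T$ on $N$ and using the equivalence of norms proves (\ref{eq.cw}).

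If a law on $\R^d$ gives probability zero to every proper linear subspace, there is an invertible $A$ with $\E[AR_1R_1'A'/\|AR_1\|^2]=I_d/d$ \citep{tyler1987,dumbgen2005}. Assumption \ref{ass.reg} implies this hypothesis. Let $\tilde\Pi$ be the projection orthogonal to $AR_1$, so that $\E\tilde\Pi=(1-1/d)I_d$. For $N(r)=\|Ar\|$, one has $\mc TN(r)=\E\|\tilde\Pi Ar\|$. As in (\ref{eq.onestep}), this lies between $(1-1/d)N(r)$ and $\sqrt{1-1/d}\,N(r)$, and (\ref{eq.cw}) gives the range of $\lambda$.

If $R_1/\|R_1\|$ has a density, then $\|\tilde\Pi Ar\|$ is nondegenerate for each $r\ne0$. Jensen's inequality is then strict, uniformly over the unit sphere by compactness. If $F$ is rotation invariant, then $\mc TN_0=\E(1-V_1^2)^{1/2}\,N_0$ with $V$ uniform on the sphere. Since $1-V_1^2$ has the Beta$((d-1)/2,1/2)$ law, the formula follows. $\square$

\bigskip\noindent\textbf{Proof of Proposition \ref{prop.lee}.}
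Let $Q=R'R$ and $P=RQ^{-1}R'$, and let $S$ be block diagonal with columns $S_1,\dots,S_T$. By Proposition 2 of \citet{lee2026}, $U_S-L_S=\sqrt{\mc E\mc D}$, where $\mc V=\E(SPS')$ and
\begin{align*}
\mc E&=\E(e'Q^{-1}e)-\E(SRQ^{-1}e)'\mc V^{-1}\E(SRQ^{-1}e),\\
\mc D&=\E(Y'PY)-\E[S(2Y-PY)]'\mc V^{-1}\E[S(2Y-PY)].
\end{align*}
The length in his Theorem 1 is given by the same formulas with $R'$ in place of $S$.

Here $\E(Y\mid H)=R\,\E B$, so $\E[S(2Y-PY)]=\E(SPY)$. With $\Sigma=\E(R_1R_1')$, which is positive definite,
\[
\mc D=\min_\nu\E\|PY-PS'\nu\|^2\ge\E\|PY-\E(PY\mid H)\|^2\ge T\,\mathrm{tr}(\Sigma\var B)\ge cT .
\]
Since $Q\preceq K^2TI_d$,
\[
\mc E=\min_\nu\E\big[(e-R'S'\nu)'Q^{-1}(e-R'S'\nu)\big]\ge(K^2T)^{-1}\min_\nu\E\|e-R'S'\nu\|^2 .
\]
The squared length is therefore at least $c\min_\nu\E\|e-R'S'\nu\|^2$.

Now $e-R'S'\nu=r_T$ for the weights $w_t=S_t'\nu_t$. With $A$ from the preceding proof, $\E\|Ar_t\|^2\ge(1-1/d)\E\|Ar_{t-1}\|^2$. So $\E\|r_T\|^2\ge c(1-1/d)^T$, which proves the claim for $U_S-L_S$.

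For Lee's Theorem 1,
\[
\E\|e-Q\nu\|^2=\|e-T\Sigma\nu\|^2+T\,\E\|(R_1R_1'-\Sigma)\nu\|^2 .
\]
The last expectation is a positive definite quadratic form in $\nu$, since otherwise $R_1$ would lie on a line almost surely. Either the first term is at least $\|e\|^2/4$, or $\|\nu\|\ge c/T$. In both cases the sum is at least $c/T$. $\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{thm.ar}.}
(a) Let $P_0$ be the structure in Assumption \ref{ass.ar}(i). Use the coordinates $(\alpha,\beta,Y_0,V,\veps_2)$, where $\alpha=\gamma+\beta Y_0-Y_0$ and $V=Y_1-Y_0$. Then $\veps_1=V-\alpha$. The change of variables has Jacobian one. So, for some $\tau>0$, the density of $P_0$ is bounded below on the cube of half-width $8\tau$ about a point $(0,\beta^*,y^*,0,0)$.

For $\zeta\in\{-1,1\}$ and $0<\eta\le\tau/2$, define a law $P_1$ as follows. Draw $\alpha$ uniformly on $[2\tau,3\tau]$, and draw $\beta-\beta^*$, $Y_0-y^*$ and $\veps_2$ uniformly on $[-\tau,\tau]$, all independently. Given these, draw $V$ from the equal mixture of the uniform laws on two intervals of length $\tau$, centered at
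\[
\zeta(\eta+\tau/2)\qquad\text{and}\qquad2\alpha-\zeta(\eta+\tau/2).
\]
The conditional mean of $V$ is $\alpha$, so $P_1$ satisfies (\ref{eq.test}). The second interval lies in $[5\tau/2,15\tau/2]$. Thus $P_1$ is supported in the cube, with a density bounded uniformly in $\eta$ and $\zeta$. Hence $\epsilon P_1\le P_0$ for some $\epsilon>0$ that does not depend on $\eta$ or $\zeta$.

Obtain $\tilde P_1$ from $P_1$ by keeping the data and replacing the coefficients by
\[
\tilde\beta=\frac{Y_2-Y_1}{Y_1-Y_0}=\beta-1+\frac{\alpha+\veps_2}{V},\qquad\tilde\gamma=Y_1-\tilde\beta Y_0 .
\]
These are bounded because $|V|\ge\eta$, and they make both errors zero. So $P_0-\epsilon P_1+\epsilon\tilde P_1$ is a structure. Its mean slope exceeds that of $P_0$ by
\[
\epsilon\big[\E_{P_1}(\alpha/V)-1\big]=\epsilon\Big[\tfrac54\zeta\log(1+\tau/\eta)+O(1)\Big].
\]
As $\eta\to0$, this tends to $+\infty$ or $-\infty$ according to $\zeta$. Since $\mc I$ is an interval, $\mc I=\R$.

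(b) \emph{Finite bounds.} Put $s=|Y_1-Y_0|$, $V=Y_2-Y_1$ and $\eta=\min\{1,s^{3/2}\}$. Set $a_t=0$ for $t>3$, and
\[
(a_1,a_2,a_3)=\begin{cases}(-1,1,0)/(Y_1-Y_0)&\text{if }|V|\le\eta,\\ (0,-1,1)/V&\text{if }|V|>\eta.\end{cases}
\]
Then $R'a=e$. The density of $V$ given $H_2$ is at most $K$, so
\begin{gather*}
\E_2a_1^2\le\frac{2K\eta}{s^2}\le2Ks^{-1/2},\qquad
\E_2a_2^2\le\frac{2K\eta}{s^2}+\frac{2K}{\eta}\le C(1+s^{-3/2}),\\
\E_2|a_3|\le1+2K\log(1/\eta)\le C(1+s^{-3/4}).
\end{gather*}
The density of $Y_1$ given $H_1$ is at most $K$, so $\E_1s^{-1/2}$ and $\E_1s^{-3/4}$ are bounded. In particular $\|a_1\|_1\le C$. Also $\|a_3\|_3=|a_3|$ and $|a_3V|\le1$. By the growth condition in Assumption \ref{ass.ar}(ii),
\[
\sum_t\E(\|a_t\|_t\|Y_t\|_t)\le C\,\E\big[(1+s^{-3/4})(1+|Y_0|+s)\big]<\infty .
\]
Thus $a$ is admissible, so $L^*>-\infty$ and $U^*<\infty$. Since $\mc I$ is nonempty, Theorem \ref{thm.bounds}(a) shows that both are finite and that $|\mc I|\le U^*-L^*$.

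\emph{Positive length.} Choose a bounded box $\mc B_0\times J_0\times\dots\times J_T$ on which the density $p$ of the structure is bounded below. Write $\langle f,g\rangle=\int_{\mc B_0}fg\,db$ with $b=(\gamma,\beta)$, and let
\[
m_j(b,y)=\gamma(1+\beta+\dots+\beta^{j-1})+\beta^jy,\qquad\text{so that}\qquad m_j(b,m_1(b,y))=m_{j+1}(b,y).
\]
The polynomials $1$, $\beta^j$ and $\gamma(1+\dots+\beta^{j-1})$, $1\le j\le T$, are linearly independent. So there is a linear map $\Phi$ from $(x,z)\in\R^T\times\R^T$ to polynomials in $b$ such that $\langle\Phi[x,z],1\rangle=0$ and $\langle\Phi[x,z],m_j(\cdot,y)\rangle=x_j+yz_j$ for all $j$ and $y$.

I construct bounded functions $\delta_t(b,y_0,\dots,y_t)$ on $\mc B_0\times J_0\times\dots\times J_t$ such that
\begin{gather}
\langle\delta_t,1\rangle=0,\qquad\langle\delta_t,m_j(\cdot,y_t)\rangle=0\quad(1\le j\le T-t),\label{eq.ind1}\\
\int\delta_t\,dy_t=\delta_{t-1},\qquad\int y_t\delta_t\,dy_t=m_1(b,y_{t-1})\delta_{t-1}\quad(t\ge1).\label{eq.ind2}
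\end{gather}
With $\iota=(1,0,\dots,0)'$, let $\delta_0=\Phi[-y_0\iota,\iota]$. It satisfies (\ref{eq.ind1}), and $\langle\delta_0,\beta\rangle=1$.

Given $\delta_{t-1}$, choose polynomials $A_0,A_1,A_2$ with $\int_{J_t}y^lA_k(y)\,dy=\mathbf 1\{l=k\}$ for $0\le k,l\le2$. The function
\[
\delta^\circ=[A_0(y_t)+A_1(y_t)m_1(b,y_{t-1})]\,\delta_{t-1}
\]
satisfies (\ref{eq.ind2}), and $\langle\delta^\circ,1\rangle=0$ by (\ref{eq.ind1}) at $t-1$. For $j\le T-t$, put $v_j(y_t)=-\langle\delta^\circ,m_j(\cdot,y_t)\rangle$. Since $m_j$ is affine in $y$,
\[
\int v_j\,dy_t=-\langle\delta_{t-1},m_{j+1}(\cdot,y_{t-1})\rangle=0.
\]
Set
\[
z_j(y_t)=A_2(y_t)\int_{J_t}y\,v_j(y)\,dy,\qquad x_j(y_t)=v_j(y_t)-y_tz_j(y_t),
\]
and $x_j=z_j=0$ for $j>T-t$. Both $x_j$ and $z_j$ are orthogonal to $1$ and $y_t$ on $J_t$, so $\delta_t=\delta^\circ+\Phi[x,z]$ still satisfies (\ref{eq.ind2}). It satisfies (\ref{eq.ind1}) because $x_j+y_tz_j=v_j$.

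Extend $\delta_T$ by zero outside the box. For small $\epsilon>0$, the function $p+\epsilon\delta_T$ is nonnegative. It has the observed marginal by (\ref{eq.ind1}), and it satisfies (\ref{eq.test}) by (\ref{eq.ind2}). Its mean slope exceeds that of $p$ by $\epsilon\int_{J_0}\langle\delta_0,\beta\rangle\,dy_0>0$. Hence $|\mc I|>0$. $\square$

\end{document}
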